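\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{gallery}[theorem]{Gallery of Notations}
\newcommand{\e}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\s}{\sigma}
\newcommand{\pt}{\partial}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T_\epsilon}
\newcommand{\ii}{_{\mathrm{in}}}
\newcommand{\oo}{_{\mathrm{out}}}
\newcommand{\en}[1]{[\![#1]\!]}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\ran}{ran}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Stabilizing feedback for VFP equations]{Necessary and Sufficient Conditions for the Boundary Stabilization of Vlasov--Fokker--Planck Equations}
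\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Feedback stabilization, Vlasov--Fokker--Planck equation, diffusion limit, boundary layer, albedo operator, Kreiss condition}

\begin{document}

\begin{abstract}
We characterize the constant feedback matrices $K$ that stabilize the linear Vlasov--Fokker--Planck equation on an interval, uniformly for small Knudsen numbers. The entries of $K$ may have any sign and size, and the electric field is any bounded function of time and space. The closed loop is well posed, for square integrable traces and disturbances, if and only if $K$ has no eigenvalue in $[2,\infty)$. The $L^2$ energy and the remaining dissipation decay at a uniform exponential rate if and only if three conditions hold: the eigenvalues of $K$ other than $1$ avoid a universal set $\cU$ determined by the kinetic boundary layer, $K$ has no Jordan block at $1$, and the limiting drift--diffusion problem is exponentially stable. The set $\cU$ contains $[1,\infty)$ and lies in $\{|k|\ge1,\ |1+k|^2\ge4|k|\}$. In particular, every matrix with eigenvalues in $(-3-2\sqrt2,1)$ is stabilizing for every bounded field, however much it amplifies the outgoing flux.
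\end{abstract}

\maketitle

\section{Introduction.}

A boundary feedback for a kinetic equation measures the particles that leave the domain and re-injects them with prescribed gains. When collisions are frequent, two mechanisms decide whether this loop is stable. In the interior the density diffuses slowly. Within a mean free path of the wall, a particle may be re-injected many times on the fast collision time scale. This paper separates the two mechanisms for the Vlasov--Fokker--Planck (VFP) equation on an interval. The result is a necessary and sufficient condition for a feedback matrix to be stabilizing uniformly as the Knudsen number tends to zero.

The problem was posed by Herty, Jin and Zhu \cite{HJZ}, following the theory of dissipative boundary conditions for hyperbolic systems \cite{BC}. They assume that $H^1$ solutions exist and that the field is small and smooth. A hypocoercive Lyapunov function then leads them to symmetric matrices with nonnegative entries and unit column sums. In the hydrodynamic limit their conditions single out the periodic feedback, and they leave open whether other functionals give more. Decay for Maxwell-type walls has since been studied in \cite{BCMT,CGMM,Zhu}. In particular, Zhu \cite{Zhu} obtains rates that are uniform in the Knudsen number, for stationary potential forces and partly absorbing walls. General boundary operators are treated in \cite{LLS,Nier}. In these works the wall creates either no particles or no energy.

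We drop this restriction and use a normal mode criterion. Such criteria go back to Kreiss \cite{Kreiss}, and to Yong \cite{Yong} and Xin and Xu \cite{XX} for stiff systems with finitely many velocities. Here the boundary symbol is an operator, the albedo operator $R(\lam)$ of the half-space problem \cite{BG,BP,MW}. It is not compact, because of grazing particles, and its norm tends to one at low frequency. The main step is to locate its spectrum. We show that its essential spectrum is $[0,\frac12]$ at every frequency, and that it continues analytically, as a contraction, to the plane slit along the negative axis. The first fact gives the threshold $2$ for well-posedness. The second shows that many amplifying gains are stable. The number $2$ is already visible in McKean's formula for integrated Brownian motion \cite{McK}, in the partial survival exponent \cite{Bur,DGL}, and in the exponent $\frac3\pi\arccos(k/2)-1$ that Kim and Weidner \cite{KW} prove to be the optimal regularity for gains $0<k<1$.

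Section \ref{sec:main} formulates the problem and states the results. The proofs occupy Section \ref{sec:proof}. Boundary layers are analyzed in Sections \ref{sec:half} and \ref{sec:spec}, energy estimates in Section \ref{sec:energy}, and the limiting equation in Section \ref{sec:limit}. Section \ref{sec:nec} shows that the conditions on the feedback are necessary, and Section \ref{sec:expl} derives explicit criteria.

\begin{gallery}
Let $\Omega=(0,1)\times\R$, $M(v)=(2\pi)^{-1/2}e^{-v^2/2}$ and $m=\sqrt M$. The symbol $\|\cdot\|$ is the $L^2$ norm in space and velocity, or in the one of these variables on which the function depends. Set
\[
D=\pt_v+\frac v2,\qquad D^*=-\pt_v+\frac v2,\qquad \Pi g=\Big(\int_\R gm\,dv\Big)m .
\]
Then $v=D+D^*$, $Dm=0$ and $\|(1-\Pi)g\|\le\|Dg\|$. The space $V=\{g\in H^1(\R):vg\in L^2\}$ carries the norm $(\|g\|^2+\|Dg\|^2)^{1/2}$, and
\[
W=\{u\in L^2(\R_+;V):\ v\pt_yu\in L^2(\R_+;V')\}.
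\]
Boundary values lie in $\cH=L^2(\R_+,v\,dv)$ or in $\cH^2$, with norm $|\cdot|_\pt$. For $v>0$ we write $u\ii=u(0,v)$ and $u\oo=u(0,-v)$ on the half-line, and
\[
h\ii=\begin{pmatrix}h(0,v)\\h(1,-v)\end{pmatrix},\qquad
h\oo=\begin{pmatrix}h(0,-v)\\h(1,v)\end{pmatrix}
\]
on $\Omega$. Finally, $\check u(y,v)=u(y,-v)$, and $\vec\varphi=(\varphi(0),\varphi(1))^T$ for a function $\varphi$ on $[0,1]$. Dot products are bilinear.
\end{gallery}

\section{The closed-loop VFP equation and the main results.}\label{sec:main}

\subsection{Formulation of the problem.}
Let $0<\e\le1$, and let $E\in L^\infty(\R_+\times(0,1))$ be real. The system of \cite{HJZ} is
\[
\e\pt_tf+v\pt_xf-E\pt_vf=\frac1\e\pt_v\Big(M\pt_v\frac fM\Big),\qquad
f\ii=Kf\oo,\qquad K=\begin{pmatrix}k_{00}&k_{10}\\k_{01}&k_{11}\end{pmatrix}.
\]
We take $K\in\R^{2\times2}$ independent of $\e$, and we allow a boundary disturbance $d$. For $h=f/m$ the system reads
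\begin{equation}\label{VFP}
\cT h+\frac1\e D^*(Eh)=0,\qquad h\ii=Kh\oo+d,\qquad
\cT:=\pt_t+\frac v\e\pt_x+\frac1{\e^2}D^*D .
\end{equation}

\begin{definition}\label{def:wp}
A \emph{solution} on $[s,T]$ is a distributional solution
\[
h\in C([s,T];L^2(\Omega))\cap L^2((s,T)\times(0,1);V)
\]
whose traces belong to $L^2(s,T;\cH^2)$. Problem \eqref{VFP} is \emph{well posed} if it has exactly one solution for all $0\le s<T$, $h(s)\in L^2(\Omega)$ and $d\in L^2(s,T;\cH^2)$.
\end{definition}

The traces always exist as distributions in time, by Lemma \ref{lem:trace} applied to time averages of $h$.

We treat two state spaces at once. Either $X=L^2(\Omega)$, or the columns of $K$ sum to one and $X=\{h:\int_\Omega hm=0\}$. In the second case, which is the setting of \cite{HJZ}, mass is conserved when $d=0$.

\begin{definition}\label{def:stab}
The matrix $K$ is \emph{uniformly stabilizing on $X$} if there are $C,\xi,\e_0>0$ with the following property. For $\e\le\e_0$, problem \eqref{VFP} is well posed, and its solutions with $d=0$ and $h(s)\in X$ satisfy
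\begin{equation}\label{decay}
\|h(t)\|^2+\frac1{\e^2}\int_t^\infty\|(1-\Pi)h\|^2\,dt'\le Ce^{-2\xi(t-s)}\|h(s)\|^2,\qquad 0\le s\le t .
\end{equation}
\end{definition}

The integral in \eqref{decay} is the dissipation that a hypocoercive Lyapunov function controls. We work in $L^2$, rather than with the $H^1_x$ norm of \cite{HJZ}, because solutions are generally singular at grazing velocities \cite{KW}.

Near a wall, in the variables $y=x/\e$ and $\tau=t/\e^2$, the field is negligible. Solutions of the form $e^{\lam\tau}u(y,v)$ then obey
\begin{equation}\label{layer}
(\lam+v\pt_y+D^*D)u=0,\qquad y>0 .
\end{equation}

\begin{definition}\label{def:U}
A \emph{layer mode} with gain $k\in\C$ and frequency $\lam$ is a nonzero solution $u\in W$ of \eqref{layer} with $u\ii=ku\oo$. Put
\[
\cU=[1,\infty)\cup\{k:\ k\text{ has a layer mode with }\Re\lam\ge0,\ \lam\ne0\}.
\]
A gain in $\cU\setminus[1,\infty)$ is \emph{marginal} if it has no layer mode with $\Re\lam>0$. The matrix $K$ is \emph{admissible} if $\spec K\cap\cU\subset\{1\}$ and $K$ has no Jordan block of size two at $1$.
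\end{definition}

The set $\cU$ depends on none of $\e$, $E$ and $K$. The macroscopic problem associated with $K$ is
\begin{equation}\label{macro}
\begin{gathered}
\pt_t\s+\pt_xj=0,\qquad j=-\pt_x\s-E\s,\\
\vec\s\in\ker(I-K),\qquad (j(0),-j(1))^T\in\ran(I-K).
\end{gathered}
\end{equation}
A solution is a function $\s\in L^2(0,T;H^1(0,1))$ with $K\vec\s=\vec\s$ for almost every $t$, such that
\begin{equation}\label{weak}
\int\s(t)\varphi=\int\s_0\varphi+\int_0^t\!\!\int j\varphi'
\qquad\text{for all }\varphi\in H^1(0,1)\text{ with }K^T\vec\varphi=\vec\varphi .
\end{equation}
We call \eqref{macro} \emph{exponentially stable on $X$} if $\|\s(t)\|\le Ce^{-\xi(t-s)}\|\s(s)\|$ for some $\xi>0$, whenever $0\le s\le t$ and $\s(s)m\in X$.

\subsection{Theoretical results.}
The first theorem concerns a fixed Knudsen number.

\begin{theorem}\label{thm:wp}
For every $\e\in(0,1]$ and every bounded $E$, problem \eqref{VFP} is well posed if and only if $K$ has no eigenvalue in $[2,\infty)$.
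\end{theorem}

The main result is the following classification.

\begin{theorem}\label{thm:main}
Let $E$ be bounded and $K\in\R^{2\times2}$. Then $K$ is uniformly stabilizing on $X$ if and only if $K$ is admissible and \eqref{macro} is exponentially stable on $X$. In that case the supremum of the possible rates $\xi$ is the same for the two problems.

If $E=0$, or if $K$ has no marginal eigenvalue, the same statement holds with the integral removed from \eqref{decay}.
\end{theorem}

The next two theorems describe the two conditions in this criterion.

\begin{theorem}\label{thm:U}
\textup{(a)} Every $k\in(1,2)$ has a layer mode with $\lam>0$.

\textup{(b)} Every $k\in\cU\setminus\{1\}$ satisfies
\begin{equation}\label{encl}
|k|>1\qquad\text{and}\qquad|1+k|^2\ge4|k| .
\end{equation}
In particular, $\cU\cap(-3-2\sqrt2,\infty)=[1,\infty)$.

\textup{(c)} Every small $\lam$ with $\Re\lam>0$ is the frequency of a layer mode with gain $k=1+\sqrt{2\pi\lam}+O(|\lam|)$. Hence the right angle that the region \eqref{encl} has at $k=1$ cannot be reduced.
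\end{theorem}

\begin{theorem}\label{thm:limit}
Let $K$ be admissible. Then \eqref{macro} has a unique solution for every $\s_0\in L^2$, and it is continuous in time with values in $L^2$. Let $h$ solve \eqref{VFP} with $d=0$, and let $\s_0=\int h(0)m\,dv$. For all $T,E_*>0$,
\[
\lim_{\e\to0}\ \sup_{\|E\|_\infty\le E_*}\ \sup_{\|h(0)\|\le1}\ \int_0^T\|h-\s m\|^2\,dt=0 .
\]
\end{theorem}

These results give explicit criteria.

\begin{corollary}\label{cor}
\textup{(i)} Let $1\notin\spec K$ and let $E$ be bounded. Then $K$ is uniformly stabilizing on $L^2(\Omega)$ if and only if $\spec K\cap\cU=\emptyset$. If the eigenvalues are real and exceed $-3-2\sqrt2$, this means that both are smaller than $1$.

\textup{(ii)} Let $E=0$ and let $1$ be an algebraically simple eigenvalue. Then $K$ is uniformly stabilizing on $L^2(\Omega)$ if and only if
\[
k_{00}+k_{11}-1\notin\cU\qquad\text{and}\qquad-\cosh\pi<\frac{k_{01}+k_{10}}{2-k_{00}-k_{11}}<1 .
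\]

\textup{(iii)} Let $E=0$ and let the columns of $K\ne I$ sum to one. Then $K$ is uniformly stabilizing on data of zero mass if and only if $k_{00}+k_{11}-1\notin\cU$.

\textup{(iv)} Let $k_{00}=k_{11}=\kappa$ and $k_{01}=k_{10}=1-\kappa$, with $\kappa>-1-\sqrt2$, and let $E$ be bounded. Then $K$ is uniformly stabilizing on data of zero mass if and only if $\kappa\le1$.
\end{corollary}

We add a few comments.
\begin{itemize}
\item The norm of $K$ plays no role in the criterion. The feedback $K=-5I$ multiplies the outgoing energy flux by $25$, and it is uniformly stabilizing for every bounded field. The same is true of every nilpotent matrix. On the other hand, $K=1.01\,I$ is uniformly stabilizing for no field. For comparison, the transport equation with $f(t,0)=kf(t,1)$ is exponentially stable only for $|k|<1$.
\item Admissibility is fully explicit for matrices with nonnegative entries. By the Perron--Frobenius theorem and Theorem \ref{thm:U}, it means that the spectral radius is at most one and there is no Jordan block at $1$.
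\item The corollary answers the question of \cite{HJZ} in the $L^2$ setting. The periodic feedback is one of an open family of matrices, or of a large family of mass-conserving matrices, that remain stabilizing as $\e\to0$. Boundary layers need not be absent. They only need to be stable.
\item We do not compute $\cU$ exactly. In particular, we do not decide whether it meets $(-\infty,-3-2\sqrt2]$. Theorem \ref{thm:main} does not depend on the answer.
\end{itemize}

\section{Proof of the main results.}\label{sec:proof}

\subsection{Outline of the proof.}
Let $R(\lam)$ map $u\ii$ to $u\oo$ for solutions of \eqref{layer}. We first show that $I-kR(\lam)$ is uniformly invertible at high frequencies when $k\notin[2,\infty)$, and on the whole right half-plane when $k\notin\cU$. This yields energy estimates on the half-line that do not depend on $\e$. The field, and the error made in folding the interval onto two half-lines, are of lower order in these estimates. A compactness argument then transfers decay from \eqref{macro} to \eqref{VFP}. For necessity we test the equation against solutions of the adjoint layer problem. Solutions may be complex valued, since the real and imaginary parts can be treated separately.

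\subsection{The half-space problem.}\label{sec:half}
The trace theorem and the existence argument below are of the type introduced by Baouendi and Grisvard \cite{BG}. Integrals in $v$ are read as duality pairings when necessary.

\begin{lemma}\label{lem:trace}
The maps $u\mapsto u\ii$ and $u\mapsto u\oo$ are bounded from $W$ to $\cH$. For $u,w\in W$,
\begin{equation}\label{green}
\iint(w\,v\pt_yu+u\,v\pt_yw)\,dy\,dv=-\int_\R v\,u(0,v)w(0,v)\,dv .
\end{equation}
\end{lemma}

\begin{proof}
Translation, mollification and truncation in $y$ show that $C_c^\infty([0,\infty);V)$ is dense in $W$. It therefore suffices to bound the traces of such functions. For $b\in\{1,2\}$ put
\[
S_bg(v)=\frac{b^2g(bv)+g(v/b)}{1+b^2},\qquad T_bg(v)=\mathbf 1_{v>0}\big(g(v)-S_bg(-v)\big).
\]
The adjoint $T_b^\dagger$ of $T_b$ for the form $[g,g']=\int vg\overline{g'}\,dv$ maps $g$ to the function equal to $g(v)$ for $v>0$ and to $S_bg(-v)$ for $v<0$. Since $S_bg(0)=g(0)$, both $T_b$ and $T_b^\dagger$ are bounded on $V$. Hence
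\[
|u\ii-S_bu\oo|_\pt^2=[T_bu(0),T_bu(0)]=-2\Re\int_0^\infty[\pt_yu,T_b^\dagger T_bu]\,dy\le C\|u\|_W^2 .
\]
Now $S_1=I$, and $S_2$ has norm at most $\frac45$ on $\cH$. The two estimates thus bound $u\oo$, and then $u\ii$.
\end{proof}

\begin{lemma}\label{lem:R}
There is a holomorphic family $R(\lam)$ of contractions of $\cH$, defined on $\C\setminus(-\infty,0]$, with the following property. For $\Re\lam\ge0$, $\lam\ne0$ and $g\in\cH$, equation \eqref{layer} has exactly one solution $u\in W$ with $u\ii=g$, and $u\oo=R(\lam)g$. Moreover, $\int_Y^\infty\|u\|_V^2\,dy$ decays exponentially as $Y\to\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\Re c>0$ and $\Re(c\lam)>0$. For $F\in L^2(\R_+;V')$ consider
\begin{equation}\label{cprob}
v\pt_yu+c(\lam+D^*D)u=F,\qquad u\ii=g .
\end{equation}
By \eqref{green}, on test functions $\varphi\in W$ with $\varphi\oo=0$ the weak form of this problem has real part
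\[
\tfrac12|\varphi\ii|_\pt^2+\Re c\,\|D\varphi\|^2+\Re(c\lam)\|\varphi\|^2 .
\]
Lions' form of the Lax--Milgram lemma \cite[Ch.~III]{Lions} gives a weak solution in $L^2(\R_+;V)$. It lies in $W$ by the equation, and $u\ii=g$ by \eqref{green}. When $F=0$,
\begin{equation}\label{statenergy}
|u\oo|_\pt^2+2\Re c\,\|Du\|^2+2\Re(c\lam)\|u\|^2=|u\ii|_\pt^2 .
\end{equation}
So \eqref{cprob} defines an isomorphism from $W$ onto $L^2(\R_+;V')\times\cH$ that is holomorphic in $(c,\lam)$. For $F=0$, the map $g\mapsto u\oo$ is a contraction, holomorphic in $(c,\lam)$. Rescaling $y$ shows that it does not change when $c$ is multiplied by a positive number. It is therefore independent of $c$, which ranges over a sector. This sector is nonempty whenever $\lam\notin(-\infty,0]$. This defines $R(\lam)$. For $\Re\lam>0$ we may take $c=1$.

\emph{Step 2.} Let $u\in W$ solve \eqref{layer} with $\Re\lam\ge0$, $\lam\neq0$. Let $\s,q,p$ be its integrals against $m$, $vm$, $(v^2-1)m$. Then $\|q\|+\|p\|\le2\|Du\|$, and
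\[
\lam\s+q'=0,\qquad(\s+p)'=-(1+\lam)q .
\]
Hence
\[
\lam\int\s\,\overline{(\s+p)}\,dy=q(0)\overline{(\s+p)(0)}-(1+\bar\lam)\|q\|^2 .
\]
Together with \eqref{statenergy} for $c=1$, this gives
\begin{equation}\label{statbound}
\int_0^\infty\|u\|_V^2\,dy\le C(1+|\lam|^{-1})|u\ii|_\pt^2 .
\end{equation}
This proves uniqueness. For imaginary $\lam$, a weak limit in $W$ of the solutions at $\lam+\delta$, as $\delta\downarrow0$, is a solution with outflow $R(\lam)g$. Finally, \eqref{statbound} on $(Y,\infty)$ gives $\int_Y^\infty\|u\|_V^2\le C_\lam\|u(Y)\|_V^2$ for almost every $Y$. This implies exponential decay.
\end{proof}

Thus $k$ has a layer mode of frequency $\lam$, with $\Re\lam\ge0$ and $\lam\ne0$, exactly when $I-kR(\lam)$ has a nontrivial kernel.

\subsection{The spectrum of the albedo operator.}\label{sec:spec}
The operator $R$ describes the first return of a particle to $y=0$. As in McKean's argument \cite{McK}, we compare it with a sum over all crossings, which is explicit.

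Put $\vartheta=\tanh(t/2)$ and $a(t)=(2\pi)^{-1}[(1-e^{-2t})(2t-4\vartheta)]^{-1/2}$. The fundamental solution of $\pt_t+v\pt_y+D^*D$ on $\R^2$ is
\[
\Gamma(t,y,v,w)=a(t)\exp\Big(-\frac\vartheta8(v+w)^2-\frac{(v-w)^2}{8\vartheta}-\frac{(y-\vartheta(v+w))^2}{4(t-2\vartheta)}\Big).
\]
This follows from Mehler's formula, since $D^*D+i\zeta v=-\pt_v^2+\frac14(v+2i\zeta)^2-\frac12+\zeta^2$. Let $\Gamma_t$ and $\Gamma_t^0$ be the integral operators on $\cH$ whose kernels, with respect to $w\,dw$, are
\begin{gather*}
\Gamma(t,0,-v,w)=a(t)e^{-A(v+w)^2-B(v-w)^2},\qquad A=\frac1{8\vartheta},\quad B=\frac{t\vartheta}{8(t-2\vartheta)},\\
\Gamma^0_t(v,w)=\frac{\sqrt3}{2\pi t^2}e^{-(v^2-vw+w^2)/t}.
\end{gather*}
Define $P(\lam)=\int_0^\infty e^{-\lam t}\Gamma_t\,dt$ and $P_0(\lam)=\int_0^\infty e^{-\lam t}\Gamma_t^0\,dt$ by integrating the kernels. For $r>0$ let $Z_rg(v)=r^{-1/2}g(v/\sqrt r)$, which is unitary on $\cH$.

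\begin{lemma}\label{lem:P}
Let $\lam>0$. The operators $P(\lam)$ and $P_0(\lam)$ are bounded and nonnegative, and
\begin{equation}\label{P0}
\spec P_0(\lam)=[0,\tfrac23],\qquad Z_rP_0(r\lam)Z_r^{-1}=P_0(\lam).
\end{equation}
The difference $P_0(\lam)-P_0(1)$ is compact, and $\|P(\lam)-P_0(\lam)\|_{HS}\le C/\lam$ in the Hilbert--Schmidt norm. Finally,
\begin{equation}\label{RP}
R(\lam)=\Phi(P(\lam)),\qquad\Phi(p)=\frac{2p}{1+\sqrt{1+4p^2}} .
\end{equation}
\end{lemma}

\begin{proof}
The inequality $B\ge A$ is equivalent to $\sinh t\ge t$. Expanding $e^{2(B-A)vw}$ in a power series shows that $\Gamma_t\ge0$. In the same way $\Gamma^0_t\ge0$.

By scaling, $\|\Gamma_t^0\|_{HS}=C/t$. As $t\to0$, the coefficients $a,A,B$ equal $\frac{\sqrt3}{2\pi t^2},\frac1{4t},\frac3{4t}$ up to factors $1+O(t)$. Hence $\|\Gamma_t-\Gamma_t^0\|_{HS}\le C$ for $t\le1$. For $t\ge1$,
\begin{equation}\label{larget}
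\big\|\Gamma_t-(4\pi t)^{-1/2}\,m\otimes m\big\|_{HS}\le Ct^{-3/2}.
\end{equation}
These bounds give the estimate for $P-P_0$ and the compactness of $P_0(\lam)-P_0(1)$.

The kernel of $P_0(0)$ is $\frac{\sqrt3}{2\pi}(v^2-vw+w^2)^{-1}$. Under the unitary map $g\mapsto e^zg(e^z)$ onto $L^2(\R)$, it becomes convolution with $\frac{\sqrt3}{2\pi}(2\cosh z-1)^{-1}$. The Fourier multiplier is $\sinh(2\pi\omega/3)/\sinh(\pi\omega)$, so $\spec P_0(0)=[0,\frac23]$. We have $0\le P_0(\lam)\le P_0(0)$, and $P_0(\lam)\to P_0(0)$ strongly as $\lam\to0$. The scaling law in \eqref{P0} is a change of variables. It shows that $\spec P_0(\lam)$ is independent of $\lam>0$. A strong limit of self-adjoint operators with a common spectrum has no spectrum outside that set. So $\spec P_0(\lam)=[0,\frac23]$.

It remains to prove \eqref{RP}. Write $R=R(\lam)$. If $u_1,u_2$ solve \eqref{layer}, then \eqref{green} applied to $u_1$ and $\overline{\check u_2}$ shows that $R$ is self-adjoint. Now let $u_1$ and $u_2$ have inflow $\alpha$ and $R\alpha$. Set $u=u_1$ for $y>0$ and $u(y,v)=u_2(-y,-v)$ for $y<0$. At $y=0$ this function is continuous for $v<0$, and it jumps by $g=(I-R^2)\alpha$ for $v>0$. Thus
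\[
(\lam+v\pt_y+D^*D)u=\delta(y)\,vg(v)\mathbf 1_{v>0}\quad\text{on }\R^2 .
\]
Take the Fourier transform in $y$. For $\eta\in C_c^\infty(0,\infty)$ and almost every $y$ we obtain
\[
\int_0^\infty\! u(y,-v)\eta(v)\,v\,dv=\int_0^\infty\! e^{-\lam t}\!\iint_{\R_+^2}\Gamma(t,y,-v,w)g(w)\eta(v)\,vw\,dv\,dw\,dt .
\]
Both sides are continuous at $y=0$. For the right side, use $\Gamma(t,y,-v,w)\le a(t)e^{-A(v+w)^2}$ and the fact that $v$ stays away from zero. Setting $y=0$ gives
\begin{equation}\label{RP2}
R=P(\lam)(I-R^2).
\end{equation}
Approximate eigenvectors show that $\pm1\notin\spec R$. So $P(\lam)=R(I-R^2)^{-1}$, and $\Phi$ is the inverse of $\mu\mapsto\mu/(1-\mu^2)$ on $(-1,1)$.
\end{proof}

\begin{lemma}\label{lem:inv}
\textup{(a)} For $\lam\notin(-\infty,0]$ we have $\|R(\lam)\|<1$, and $R(\lam)-R(1)$ is compact. The essential spectrum of $R(\lam)$ is $[0,\frac12]$, and the rest of its spectrum consists of eigenvalues.

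\textup{(b)} If $k\notin[2,\infty)$, then $(I-kR(\lam))^{-1}$ exists and is bounded uniformly for all large $\lam$ with $\Re\lam\ge0$.

\textup{(c)} If $k\notin\cU$, then $(I-kR(\lam))^{-1}$ exists and is bounded uniformly for $\Re\lam>0$.
\end{lemma}

\begin{proof}
The function $\|R(\lam)\|$ is subharmonic and at most one. By \eqref{RP} it is smaller than one for $\lam>0$, hence everywhere by the maximum principle.

For $\lam>0$, Lemma \ref{lem:P} gives the norm convergence
\begin{equation}\label{Rinf}
Z_rR(r\lam)Z_r^{-1}\to R_\infty(\lam):=\Phi(P_0(\lam)),\qquad r\to\infty ,
\end{equation}
and $\spec R_\infty(\lam)=[0,\Phi(\frac23)]=[0,\frac12]$. By Vitali's theorem the convergence holds locally uniformly on the slit plane. The limit $R_\infty$ is holomorphic there, and $Z_rR_\infty(r\lam)Z_r^{-1}=R_\infty(\lam)$.

By Lemma \ref{lem:P}, both $R(\lam)$ and $R_\infty(\lam)$ equal $R_\infty(1)$ modulo compact operators when $\lam>0$. The identity theorem in the Calkin algebra extends this to the slit plane. Part (a) follows from the Fredholm alternative.

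Let $k\notin[2,\infty)$. By the analytic Fredholm theorem, the set of $\lam$ at which $I-kR_\infty(\lam)$ is not invertible is discrete. It is also invariant under dilations, so it is empty. Now (b) follows from \eqref{Rinf} on the arc $\{|\lam|=1,\ \Re\lam\ge0\}$.

For (c) we need the limit $\lam\to0$. For $\lam>0$, by \eqref{larget},
\begin{equation}\label{lowfreq}
P(\lam)=\theta(\lam)\,m\otimes m+P_1(\lam),\qquad\theta(\lam)=\int_1^\infty\frac{e^{-\lam t}}{\sqrt{4\pi t}}\,dt ,
\end{equation}
where $\theta(\lam)\to\infty$ and the self-adjoint operator $P_1(\lam)$ converges in norm as $\lam\downarrow0$. Put $G=(P_1-i)^{-1}$. The rank-one formula gives
\[
(P-i)^{-1}=G-\frac{G(m\otimes m)G}{\theta^{-1}+\langle Gm,m\rangle_\cH}.
\]
This converges in norm, because the limit of $\langle Gm,m\rangle_\cH$ has positive imaginary part. Since $\Phi$ is continuous on $[0,\infty]$, $R(\lam)$ converges in norm to a self-adjoint operator $R(0)$ with spectrum in $[0,1]$. Vitali's theorem, applied to $R(r\lam)$ as $r\to0$, extends this limit to the closed right half-plane.

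Let $k\notin\cU$. Then $I-kR(0)$ is invertible, which covers small $\lam$. Part (b) covers large $\lam$. On the remaining compact part of the closed right half-plane, $I-kR(\lam)$ is continuous and injective, hence invertible by (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:U}]
(a) On $(0,\infty)$ the norm $\|R(\lam)\|$ is continuous. It tends to $1$ as $\lam\to0$ by \eqref{lowfreq}, and to $\frac12$ as $\lam\to\infty$ by \eqref{Rinf}. So it takes the value $1/k\in(\frac12,1)$. Since $R(\lam)\ge0$, this value lies in the spectrum, and it is an eigenvalue by Lemma \ref{lem:inv}(a).

(b) We use Vesentini's theorem \cite{Ves}: the logarithm of the spectral radius of a holomorphic family of bounded operators is subharmonic. The operator
\[
\mathsf A(\lam)=\begin{pmatrix}0&I\\R(\lam)&0\end{pmatrix}
\]
has spectrum $\{z:z^2\in\spec R(\lam)\}$, which lies in the open unit disc. The function $F(z)=\exp(-i\log\frac{1+z}{1-z})$ is holomorphic in this disc. The logarithm of the spectral radius of $F(\mathsf A(\lam))$ is
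\[
w(\lam)=\max\Big\{\Big|\arg\frac{1+z}{1-z}\Big|:\ z^2\in\spec R(\lam)\Big\}.
\]
So $w$ is subharmonic on the slit plane, and $0\le w\le\frac\pi2$. It vanishes for $\lam>0$, where $R(\lam)\ge0$. The maximum principle for bounded subharmonic functions, in the upper and lower half-planes, gives $w(\lam)\le\frac12|\arg\lam|$.

Let $k$ have a layer mode with $\Re\lam\ge0$, $\lam\ne0$. Then $\mu=1/k$ lies in $\spec R(\lam)$, so $|k|>1$. For $z^2=\mu$, the bound $w\le\frac\pi4$ reads $2|\Im z|\le1-|\mu|$. Squaring, and using $2(\Im z)^2=|\mu|-\Re\mu$, we get $|1+\mu|^2\ge4|\mu|$. This inequality is invariant under $\mu\mapsto1/\mu$. Real $k>1$ satisfy \eqref{encl} trivially. For negative $k$, \eqref{encl} means $k\le-3-2\sqrt2$.

(c) By the bounds in the proof of Lemma \ref{lem:P}, $P(\lam)$ is holomorphic for $\Re\lam>0$. Hence \eqref{RP2} holds there, and so does \eqref{lowfreq}. For small $\lam$ this gives $2\sqrt\lam\,P(\lam)=m\otimes m+O(|\lam|^{1/2})$. This operator has an eigenvalue $|m|_\pt^2+O(|\lam|^{1/2})$, and $|m|_\pt^2=(2\pi)^{-1/2}$. By spectral mapping, $R(\lam)$ has a spectral value $1/k$ with $k-1/k=2\sqrt{2\pi\lam}+O(|\lam|)$. It is close to $\pm1$, hence an eigenvalue, and (b) excludes values close to $-1$.
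\end{proof}

\subsection{Energy estimates.}\label{sec:energy}
Let $0<T\le1$. On the half-line $x>0$ consider, for a $\C^2$-valued function $U$,
\begin{equation}\label{halfev}
\cT U=F+\frac1\e D^*G,\qquad U(0)=U_0,\qquad U\ii=KU\oo+d .
\end{equation}
Solutions are understood as in Definition \ref{def:wp}. Put
\[
\en U^2=\sup_{t\le T}\|U\|^2+\frac1{\e^2}\int_0^T\|DU\|^2dt,\qquad
N^2=\|U_0\|^2+\int_0^T\big(T\|F\|^2+\|G\|^2\big)dt .
\]

\begin{lemma}\label{lem:half}
\textup{(a)} If $\spec K\cap[2,\infty)=\emptyset$, then \eqref{halfev} has a unique solution, and
\[
\en U^2+\frac1\e\int_0^T|U\oo|_\pt^2\le C_{K,\e}\Big(N^2+\frac1\e\int_0^T|d|_\pt^2\Big).
\]
\textup{(b)} If $K$ is admissible and $d=0$, then, with $C_K$ independent of $\e$,
\[
\en U^2+\frac1\e\int_0^T|(I-K)U\oo|_\pt^2\le C_KN^2 .
\]
\end{lemma}

\begin{proof}
Mollification in time and \eqref{green} show that every solution satisfies
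\begin{equation}\label{energy}
\frac12\frac d{dt}\|U\|^2+\frac{\|DU\|^2}{\e^2}+\frac{|U\oo|_\pt^2-|U\ii|_\pt^2}{2\e}
=\Re\langle F,U\rangle+\frac1\e\Re\langle G,DU\rangle .
\end{equation}
First prescribe the inflow $U\ii=g$. Then \eqref{energy} gives uniqueness and
\begin{equation}\label{inflow}
\en U^2+\frac1\e\int_0^T|U\oo|_\pt^2\le C\Big(N^2+\frac1\e\int_0^T|g|_\pt^2\Big).
\end{equation}
By \eqref{cprob}, the spatial operator with zero inflow generates a contraction semigroup on $L^2$. This gives existence for smooth compactly supported data, after lifting $g$. The general case follows from \eqref{inflow} by density.

Let $\cR g$ be the outflow when $U_0$, $F$ and $G$ vanish. The operator $\cR$ is causal. By Lemma \ref{lem:R} it acts on Laplace transforms as multiplication by $R(\e^2z)$, for $\Re z>0$. Let $U^0$ be the solution with the given $U_0,F,G$ and zero inflow. As usual for feedback loops \cite{Weiss}, problem \eqref{halfev} is equivalent to
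\begin{equation}\label{loop}
(I-K\cR)g=KU^0\oo+d,\qquad g=U\ii .
\end{equation}
Suppose that $\|(I-KR(\lam))^{-1}\|\le C_1$ for $\Re\lam>\gamma\geq0$. By the Paley--Wiener theorem, $I-K\cR$ then has a causal inverse, of norm at most $C_1e^{\gamma T/\e^2}$ on $L^2(0,T;\cH^2)$.

Put $K$ in triangular form. In case (a), Lemma \ref{lem:inv}(b) provides such a $\gamma$, and the claim follows from \eqref{inflow} and \eqref{loop}. If $\spec K\cap\cU=\emptyset$, Lemma \ref{lem:inv}(c) allows $\gamma=0$, and the constant is independent of $\e$.

In the remaining case of (b), $1$ is an eigenvalue and $K$ is diagonalizable. A constant change of basis decouples \eqref{halfev}. A component with gain $k\notin\cU$ is estimated as above. For a component with gain $1$, the boundary terms in \eqref{energy} cancel. Such a component does not contribute to $(I-K)U\oo$.
\end{proof}

We now fold the interval onto two half-lines. Fix a smooth real function $\chi$ with $\chi=1$ on $[0,\frac13]$, $\chi=0$ on $[\frac23,\infty)$ and $\chi(x)^2+\chi(1-x)^2=1$ on $[0,1]$. Let $\mathsf rh(x,v)=h(1-x,-v)$, and define
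\[
\cJ^*h=(\chi h,\ \chi\,\mathsf rh),\qquad\cJ U=\chi U_1+\mathsf r(\chi U_2).
\]
Then $\cJ\cJ^*=I$ and $\cJ^*$ is an isometry. Both maps preserve the incoming and the outgoing trace. Moreover, $\mathsf r$ commutes with $\cT$ and anticommutes with $D$ and $D^*$.

\begin{lemma}\label{lem:slab}
Lemma \ref{lem:half} holds on $\Omega$ for the operator $\cT+\e^{-1}D^*E$, provided $T\le T_0$. The constants and $T_0>0$ depend only on $K$ and a bound for $\|E\|_\infty$, and in part \textup{(a)} on $\e$.
\end{lemma}

\begin{proof}
Say that a linear expression in $U$ is of \emph{lower order} if it has the form $F+\e^{-1}D^*G$ with $\|F\|\le C\e^{-1}\|DU\|$ and $\|G\|\le C\|U\|$ at each time. Such a term contributes at most $CT\en U^2$ to $N^2$. The field term is of lower order. So are the commutators $\cT\cJ-\cJ\cT$ and $\cT\cJ^*-\cJ^*\cT$, because they consist of terms with the factor $\e^{-1}v\chi'=\e^{-1}(D+D^*)\chi'$.

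If $h$ is a solution on $\Omega$, then $\cJ^*h$ solves \eqref{halfev} up to terms of lower order in $h$, and $\en{\cJ^*h}=\en h$. For small $T$ these terms are absorbed. This gives the estimates and uniqueness.

For existence with source $S=F+\e^{-1}D^*G$, solve
\[
\cT U=\cJ^*\Big(S-\frac1\e D^*(E\cJ U)-(\cT\cJ-\cJ\cT)U\Big),\qquad U(0)=\cJ^*h(0),
\]
with the boundary condition of \eqref{halfev}. For small $T$ this is a contraction in the norm $\en\cdot$. Then $h=\cJ U$ is a solution on $\Omega$.
\end{proof}

Let $K$ be admissible and $d=0$. Iterating the lemma gives, for all $s\ge0$ and $T>0$,
\begin{equation}\label{uniform}
\sup_{[s,s+T]}\|h\|^2+\int_s^{s+T}\Big(\frac{\|Dh\|^2}{\e^2}+\frac{|(I-K)h\oo|_\pt^2}\e\Big)dt\le C_T\|h(s)\|^2 .
\end{equation}
The constant depends only on $T$, $K$ and a bound for $\|E\|_\infty$.

\begin{proof}[Proof of Theorem \ref{thm:wp}]
Sufficiency follows by iterating Lemma \ref{lem:slab}(a).

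Conversely, suppose that \eqref{VFP} is well posed and that $K\ell=k\ell$ with $k\ge2$ and $\ell\ne0$. By the closed graph theorem and uniqueness, solutions with $h(0)=0$ satisfy
\[
\int_0^T|h\ii|_\pt^2\le C\int_0^T|d|_\pt^2\qquad\text{for }T\le1,
\]
with $C$ independent of $T$.

Let $U$ be the scalar solution of $\cT U=0$ on the half-line with zero initial data and inflow $g$. Then $\cJ(U\ell)$ solves the equation on $\Omega$ up to a term of lower order in $U$. Let $h'$ be the solution on $\Omega$ with this term as source and with zero initial data and inflow. Lemma \ref{lem:slab} with $K=0$, together with \eqref{inflow}, gives $\int_0^T|h'\oo|_\pt^2\le CT\int_0^T|g|_\pt^2$. The function $h=\cJ(U\ell)-h'$ solves \eqref{VFP} with
\[
h\ii=g\ell,\qquad d=(g-k\cR g)\ell+Kh'\oo .
\]
For a fixed small $T$ we conclude that
\begin{equation}\label{closed}
\int_0^T|g|_\pt^2\le C\int_0^T|g-k\cR g|_\pt^2\qquad\text{for all }g .
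\end{equation}

Since $1/k$ lies in the essential spectrum of $R(1)$, there is an orthonormal sequence $e_n$ with $(I-kR(1))e_n\to0$. As $R(\lam)-R(1)$ is compact, $(I-kR(\lam))e_n\to0$ for every $\lam$. Take $g_n=\eta(t)e_n$ with $0\ne\eta\in C_c^\infty(0,T)$. By Plancherel's theorem on the line $\Re z=1$ and dominated convergence, the right side of \eqref{closed} tends to zero. The left side is a positive constant, which is a contradiction.
\end{proof}

\subsection{The limiting equation.}\label{sec:limit}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
We may take all functions real.

\emph{Step 1: uniqueness for \eqref{macro}.} Let $Q$ be the projection onto $\ker(I-K)$ along $\ran(I-K)$. The matrix $\mathsf B=Q^TQ+(I-Q)^T(I-Q)$ is positive definite and maps $\ker(I-K)$ into $\ker(I-K^T)$.

Let $\s$ be a solution and put $\Sigma=\cJ^*\s$. For almost every $t$ it lies in $\mathcal V=\{\Psi\in H^1(\R_+)^2:K\Psi(0)=\Psi(0)\}$. For $\Psi\in\mathcal V$, the function $\varphi=\cJ(\mathsf B\Psi)$ is allowed in \eqref{weak}. This gives
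\[
\Big|\frac d{dt}\int\Sigma\cdot\mathsf B\Psi+\int\pt_x\Sigma\cdot\mathsf B\pt_x\Psi\Big|
\le C\big(\|\Sigma\|\,\|\Psi\|_{H^1}+\|\Sigma\|_{H^1}\|\Psi\|\big).
\]
So $\Sigma\in L^2(0,T;\mathcal V)\cap H^1(0,T;\mathcal V')$. It is therefore continuous in $L^2$, and we may take $\Psi=\Sigma$. Gronwall's lemma yields
\begin{equation}\label{macrobound}
\sup_{t\le T}\|\s\|^2+\int_0^T\|\pt_x\s\|^2\le C_T\|\s_0\|^2 .
\end{equation}

\emph{Step 2: moments.} Let $h$ solve \eqref{VFP} with $d=0$ and $\|h(0)\|\le1$. Denote by $\s^\e$, $\e j^\e$, $p^\e$ its integrals against $m$, $vm$, $(v^2-1)m$. They satisfy
\begin{equation}\label{moments}
\pt_t\s^\e+\pt_xj^\e=0,\qquad\e^2\pt_tj^\e+\pt_x(\s^\e+p^\e)+j^\e=-E\s^\e .
\end{equation}
By \eqref{uniform}, $\s^\e$ and $\e j^\e$ are bounded in $L^\infty_tL^2_x$, while $j^\e$ and $p^\e/\e$ are bounded in $L^2_{t,x}$. The boundary values are
\[
J^\e:=\begin{pmatrix}j^\e(0)\\-j^\e(1)\end{pmatrix}=\frac{K-I}\e\int_0^\infty vm\,h\oo\,dv,\qquad
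\vec\s^{\,\e}+\vec p^{\,\e}=(I+K)\int_0^\infty v^2m\,h\oo\,dv .
\]
Hence $J^\e\in\ran(I-K)$. By \eqref{uniform} we also have, in $L^2(0,T)$,
\begin{equation}\label{bdry}
J^\e=O(\e^{-1/2}),\qquad(I-K)(\vec\s^{\,\e}+\vec p^{\,\e})=O(\e^{1/2}).
\end{equation}

\emph{Step 3: compactness.} For $l\ge1$ let $\s_l,p_l$ be the integrals of $\s^\e,p^\e$ against $\cos l\pi x$. Let $j_l,e_l$ be the integrals of $j^\e,E\s^\e$ against $\sin l\pi x$. With $J_l=J^\e\cdot(1,(-1)^l)$, equations \eqref{moments} give
\[
\s_l'=-l\pi j_l+J_l,\qquad l\pi(\s_l+p_l)=\e^2j_l'+j_l+e_l .
\]
Therefore
\[
\s_l^2=-p_l\s_l+\frac{(j_l+e_l)\s_l}{l\pi}+\frac{\e^2(j_l\s_l)'}{l\pi}+\e^2j_l^2-\frac{\e^2j_lJ_l}{l\pi}.
\]
Integrate in time and sum over $l>L$. By Step 2, the five terms on the right contribute $O(\e)$, $O(1/L)$, $O(\e)$, $O(\e^2)$ and $O(\e^{3/2})$. Thus
\begin{equation}\label{tail}
\sum_{l>L}\int_0^T\s_l^2\,dt\le C(\e+1/L).
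\end{equation}

Take any sequence $\e\to0$, with fields bounded by $E_*$ and initial data of norm at most one. Since $\pt_t\s^\e$ is bounded in $L^2_tH^{-1}_x$, along a subsequence $\s^\e(t)$ converges weakly in $L^2$ for every $t$. By \eqref{tail}, the convergence to the limit $\s$ is strong in $L^2_{t,x}$. We may also assume that the fields converge weakly-$*$ to some $E$ and that $j^\e\rightharpoonup j$.

\emph{Step 4: the limit.} The second equation of \eqref{moments} gives $j=-\pt_x\s-E\s$, so $\s\in L^2_tH^1_x$. It also shows that $\int\eta(t)(\s^\e+p^\e)\,dt$ is bounded in $H^1(0,1)$ for each $\eta\in C_c^\infty(0,T)$. The boundary values of these averages therefore converge, and \eqref{bdry} gives $K\vec\s=\vec\s$. If $K^T\vec\varphi=\vec\varphi$, then $J^\e\cdot\vec\varphi=0$. So the first equation of \eqref{moments} gives \eqref{weak}.

With a fixed field and $h(0)=\s_0m$, this proves existence for \eqref{macro}. For a general sequence, consider the solutions of \eqref{macro} with the same fields and initial densities. They are precompact in $L^2_{t,x}$, by \eqref{macrobound} and the Aubin--Lions lemma. Their limit points solve the same problem as $\s$, so they converge to $\s$ by Step 1. Since $h-\s^\e m=O(\e)$ in $L^2_{t,x,v}$, the theorem follows.
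\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, admissible $K$]
Suppose that \eqref{macro} is stable on $X$ with rate $\xi_0$, and let $0<\xi<\xi_0$. Let $T\ge1$ and $h(s)\in X$. Apply \eqref{uniform} on intervals of length at most one, and then Theorem \ref{thm:limit} to the field $E(s+\cdot)$:
\[
\|h(s+T)\|^2\le C_1\int_{s+T-1}^{s+T}\|h\|^2dt\le\big(Ce^{-2\xi_0T}+o(1)\big)\|h(s)\|^2 .
\]
Here $C$ is independent of $T$, and $o(1)\to0$ as $\e\to0$, uniformly in $s$ and in the data. Choose $T$ large and then $\e_0$ small, so that the factor is at most $e^{-2\xi T}$. The space $X$ is invariant, so iteration and \eqref{uniform} give the bound for $\|h(t)\|^2$ in \eqref{decay}. Summing \eqref{uniform} over unit intervals bounds the integral.

Conversely, a uniform bound $\|h(t)\|\le Ce^{-\xi(t-s)}\|h(s)\|$ on $X$ passes to \eqref{macro}, by Theorem \ref{thm:limit} with $h(s)=\s(s)m$.
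\end{proof}

\subsection{Constraints on the feedback matrix.}\label{sec:nec}

\begin{proof}[Proof of Theorem \ref{thm:main}, necessity of admissibility]
Assume that \eqref{VFP} is well posed and that $\|h(t)\|\le Ce^{-\xi t}\|h(0)\|$ on $X$, uniformly for small $\e$. By Theorem \ref{thm:wp}, $K$ has no eigenvalue in $[2,\infty)$.

\emph{Step 1: a dual identity.} Let $\lam\in\C$ and $\psi\in W^2$ satisfy
\[
\psi\ii=K^T\psi\oo,\qquad\phi:=(\lam+v\pt_y+D^*D)\psi\in L^2 .
\]
Put $\Psi_\e(x,v)=\e^{-1/2}\overline{\psi(x/\e,-v)}$. Let $h$ be the solution with $d=0$ and $h(0)=\cJ\Psi_\e-c_\e m$, where $c_\e$ is the mass of $\cJ\Psi_\e$. Then $h(0)\in X$. Since $\Psi_\e$ concentrates at $x=0$, we have $c_\e\to0$ and $\|h(0)\|\to\|\psi\|$. Define
\[
U^\e(\tau,y,v)=\e^{1/2}(\cJ^*h)(\e^2\tau,\e y,v),\qquad b(\tau)=\iint U^\e\cdot\check\psi\,dy\,dv .
\]
Then $\|U^\e(\tau)\|\le C\|h(0)\|$, and $b(0)=\|h(0)\|^2\to\|\psi\|^2$. Moreover,
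\begin{equation}\label{rescaled}
(\pt_\tau+v\pt_y+D^*D)U^\e=O(\e)\quad\text{in }L^\infty_\tau L^2_y(V').
\end{equation}
If $E=0$, the right side vanishes for $y<1/(3\e)$.

Test \eqref{rescaled} with $\check\psi$. The boundary term in \eqref{green} is
\[
\int_0^\infty\big(KU^\e\oo\cdot\psi\oo-U^\e\oo\cdot K^T\psi\oo\big)\,v\,dv=0 .
\]
Therefore
\begin{equation}\label{dual}
b'=\lam b-\iint U^\e\cdot\check\phi\,dy\,dv+O(\e).
\end{equation}
Let $\Re\lam>0$. Multiply by $e^{-\lam\tau}$, integrate over $\R_+$ and let $\e\to0$. Since $b$ is bounded, we obtain
\begin{equation}\label{HY}
(\Re\lam)\,\|\psi\|\le C\|\phi\| ,
\end{equation}
with $C$ independent of $\lam$ and $\psi$.

\emph{Step 2: growing modes.} Suppose that an eigenvalue $k$ has a layer mode $u$ with $\Re\lam>0$. Take $\psi=u\ell$ with $K^T\ell=k\ell$ and $\ell\ne0$. Then $\phi=0$, which contradicts \eqref{HY}. By Theorem \ref{thm:U}(a), this excludes in particular the eigenvalues in $(1,2)$.

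\emph{Step 3: Jordan blocks.} Suppose that $K^T\ell_1=\ell_1\ne0$ and $K^T\ell_2=\ell_2+\ell_1$. For $0<\lam\le1$ put
\[
\psi_2=\big(\eta(y)-v\eta'(y)\big)m,\qquad\eta(y)=e^{-\lam y^2}.
\]
Both traces of $\psi_2$ equal $m$, and
\[
\phi_2:=(\lam+v\pt_y+D^*D)\psi_2=\lam\psi_2-v^2\eta''m,\qquad\|\phi_2\|\le C\lam^{3/4}.
\]
Let $\psi_1$ solve \eqref{layer} with inflow $(I-R(\lam))^{-1}m$. Its inflow exceeds its outflow by $m$. Hence $\psi=\psi_1\ell_1+\psi_2\ell_2$ is allowed in Step 1, with $\phi=\phi_2\ell_2$. Testing the equation for $\psi_1$ with $\check\psi_2$ gives
\[
\iint\psi_1\check\phi_2\,dy\,dv=\int_\R v\psi_1(0,v)m\,dv=|m|_\pt^2 .
\]
So $\|\psi\|\ge c\lam^{-3/4}$ and $\lam\|\psi\|/\|\phi\|\ge c\lam^{-1/2}$. This contradicts \eqref{HY} as $\lam\to0$.

\emph{Step 4: marginal eigenvalues.} It remains to exclude an eigenvalue with a layer mode $u$ of imaginary frequency $\lam\ne0$. Take $\psi=u\ell$ as in Step 2, so that $\phi=0$.

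If $E=0$, the error in \eqref{dual} is $O(e^{-c/\e})$, by Lemma \ref{lem:R} and the support property of \eqref{rescaled}. Hence $|b(T/\e^2)|\to\|\psi\|^2$ for every $T$. But $|b(T/\e^2)|\le Ce^{-\xi T}\|h(0)\|\,\|\psi\|$, which is a contradiction for large $T$.

For general $E$ we use the integral in \eqref{decay}, for the first time in this proof. It bounds $(1-\Pi)U^\e$ in $L^2(\R_+;L^2)$. Let $U$ be a weak-$*$ limit point of $U^\e$ in $L^\infty(\R_+;L^2)$. Then $(1-\Pi)U\in L^2(\R_+;L^2)$. By \eqref{dual}, the bounded family
\[
U_S=\frac1S\int_0^Se^{-\lam\tau}U\,d\tau\qquad\text{satisfies}\qquad\iint U_S\cdot\check\psi=\|\psi\|^2 .
\]
We show that $U_S\rightharpoonup0$ as $S\to\infty$, which is a contradiction. First, $(1-\Pi)U_S=O(S^{-1/2})$. Next, for $\varphi\in C_c^\infty(0,\infty)$, the function $\beta(\tau)=\iint U\varphi m$ is bounded. By \eqref{rescaled}, its derivative $\beta'=\iint\varphi'vm\,(1-\Pi)U$ lies in $L^2(\R_+)$. Since $\lam\ne0$, integration by parts gives $\frac1S\int_0^Se^{-\lam\tau}\beta\,d\tau=O(S^{-1/2})$. So $\Pi U_S\rightharpoonup0$ as well.

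Hence $K$ is admissible. Together with Section \ref{sec:limit}, this proves both statements of the theorem.
\end{proof}

\subsection{Explicit criteria.}\label{sec:expl}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorems \ref{thm:main} and \ref{thm:U}, it remains to decide the stability of \eqref{macro} for admissible $K$. In cases (i) and (iv) the boundary conditions are of Dirichlet, periodic or no-flux type. Then $\s$ is an allowed test function, and Ehrling's inequality gives
\[
\frac d{dt}\|\s\|^2\le-\|\pt_x\s\|^2+\|E\|_\infty^2\|\s\|^2\le-\|\s\|^2+C\|\s\|_{L^1}^2 .
\]
So in these cases it suffices to prove exponential decay in $L^1$.

(i) Here $\s$ vanishes at both ends. Let $\beta=1+\|E\|_\infty$ and $\varphi=1+e^\beta-e^{\beta x}\ge1$. Testing with $\varphi$ times a smooth approximation of $\operatorname{sign}\s$ gives
\[
\frac d{dt}\int|\s|\varphi\le\int|\s|(\varphi''-E\varphi')\le-\int|\s| .
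\]
Thus \eqref{macro} is stable for every bounded field.

(iv) The eigenvalues are $1$ and $2\kappa-1$, so $K$ is admissible exactly when $\kappa\le1$. For $\kappa<1$, problem \eqref{macro} is periodic. For $\kappa=1$ it is the no-flux problem, which becomes periodic after reflection. By Aronson's theorem \cite{Aro}, the fundamental solution of $\pt_t\s=\pt_x(\pt_x\s+E\s)$ on $\R$ has two-sided Gaussian bounds on time intervals of length one, with constants depending only on $\|E\|_\infty$. The periodic kernel at time lag one therefore has a uniform positive lower bound. It also conserves mass. Hence it contracts the $L^1$ norm of functions of mean zero by a fixed factor smaller than one.

(ii) For $E=0$ the solutions of \eqref{macro} form a semigroup. By \eqref{macrobound}, the map $\s_0\mapsto\s\in L^2((0,t)\times(0,1))$ is compact, and $\|\s(t)\|^2\le C_t\int_0^t\|\s\|^2$. So the semigroup is compact for $t>0$. It is therefore exponentially stable exactly when all eigenvalues of its generator have negative real part.

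Let $k=k_{00}+k_{11}-1$ be the second eigenvalue of $K$. Then $Q=(K-kI)/(1-k)$. Put
\[
\mathsf S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\varkappa=\operatorname{tr}(Q\mathsf S)=\frac{k_{01}+k_{10}}{2-k_{00}-k_{11}} .
\]
An eigenfunction for the eigenvalue $z^2\ne0$ has the form $\s=\alpha_0e^{-zx}+\alpha_1e^{-z(1-x)}$. With $\alpha=(\alpha_0,\alpha_1)^T$, the boundary conditions read
\[
(I-Q)(I+e^{-z}\mathsf S)\alpha=0,\qquad Q(I-e^{-z}\mathsf S)\alpha=0 .
\]
Equivalently, $(2Q-I)\mathsf S\alpha=e^z\alpha$. This matrix has determinant $1$ and trace $2\varkappa$, so the condition is $\cosh z=\varkappa$. For $z=0$ the eigenfunction is affine, and the condition $Q(I-\mathsf S)\vec\s=(1-\varkappa)\vec\s=0$ gives the same equation.

If $\varkappa\ge1$, there is an eigenvalue $z^2\ge0$. If $-1\le\varkappa<1$, all eigenvalues are negative. If $\varkappa=-\cosh\beta$ with $\beta>0$, then $z=\pm\beta+(2n+1)\pi i$, and the largest real part of $z^2$ is $\beta^2-\pi^2$. This proves (ii).

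(iii) If $k=1$, then $K\ne I$ has a Jordan block at $1$ and is not admissible. Otherwise $\varkappa=1$, and the eigenvalues are $-4\pi^2n^2$. The eigenfunction for $n=0$ is affine, with mass $\frac12(1,1)\cdot\vec\s$. This is nonzero, since $(1,1)$ and $\vec\s$ are left and right eigenvectors for a simple eigenvalue of $K$. Hence \eqref{macro} is stable on data of zero mass.
\end{proof}

\section{Conclusion.}
For small Knudsen numbers, the stabilization of the VFP equation by a constant feedback matrix splits into two independent questions. The boundary layer sees only the eigenvalues of the matrix and a possible Jordan block at $1$, and it does not see the field. The interior sees only the kernel and the range of $I-K$. The two resulting conditions are necessary and sufficient, and they admit feedback laws that strongly amplify the outgoing flux. We have not determined the exact shape of $\cU$ inside the region \eqref{encl}. Nor do we treat decay for Knudsen numbers of order one, or matrices that depend on $\e$.

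\begin{thebibliography}{99}
\bibitem{Aro} D. G. Aronson, Non-negative solutions of linear parabolic equations, \emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968), 607--694.
\bibitem{BG} M. S. Baouendi and P. Grisvard, Sur une \'equation d'\'evolution changeant de type, \emph{J. Funct. Anal.} 2 (1968), 352--367.
\bibitem{BC} G. Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}, Birkh\"auser, 2016.
\bibitem{BP} R. Beals and V. Protopopescu, Half-range completeness for the Fokker--Planck equation, \emph{J. Stat. Phys.} 32 (1983), 565--584.
\bibitem{BCMT} A. Bernou, K. Carrapatoso, S. Mischler and I. Tristani, Hypocoercivity for kinetic linear equations in bounded domains with general Maxwell boundary condition, arXiv:2102.07709.
\bibitem{Bur} T. W. Burkhardt, Dynamics of absorption of a randomly accelerated particle, \emph{J. Phys. A} 33 (2000), L429--L432.
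\bibitem{CGMM} K. Carrapatoso, P. Gabriel, R. Medina and S. Mischler, Constructive Krein--Rutman result for kinetic Fokker--Planck equations in a domain, arXiv:2407.10530.
\bibitem{DGL} G. De Smedt, C. Godr\`eche and J. M. Luck, Partial survival and inelastic collapse for a randomly accelerated particle, \emph{Europhys. Lett.} 53 (2001), 438--443.
\bibitem{HJZ} M. Herty, S. Jin and Yuhua Zhu, Boundary control of Vlasov--Fokker--Planck equations, arXiv:2002.04215.
\bibitem{KW} K. Kim and M. Weidner, Kinetic Fokker--Planck equations with Maxwell boundary conditions, arXiv:2607.20076.
\bibitem{Kreiss} H.-O. Kreiss, Initial boundary value problems for hyperbolic systems, \emph{Comm. Pure Appl. Math.} 23 (1970), 277--298.
\bibitem{LLS} Q. Li, J. Lu and W. Sun, Half-space kinetic equations with general boundary conditions, arXiv:1509.03225.
\bibitem{Lions} J.-L. Lions, \emph{\'Equations diff\'erentielles op\'erationnelles et probl\`emes aux limites}, Springer, 1961.
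\bibitem{MW} T. W. Marshall and E. J. Watson, A drop of ink falls from my pen\dots\ it comes to earth, I know not when, \emph{J. Phys. A} 18 (1985), 3531--3559.
\bibitem{McK} H. P. McKean, A winding problem for a resonator driven by a white noise, \emph{J. Math. Kyoto Univ.} 2 (1963), 227--235.
\bibitem{Nier} F. Nier, Boundary conditions and subelliptic estimates for geometric Kramers--Fokker--Planck operators on manifolds with boundaries, arXiv:1309.5070.
\bibitem{Ves} E. Vesentini, On the subharmonicity of the spectral radius, \emph{Boll. Un. Mat. Ital.} (4) 1 (1968), 427--429.
\bibitem{Weiss} G. Weiss, Regular linear systems with feedback, \emph{Math. Control Signals Systems} 7 (1994), 23--57.
\bibitem{XX} Z. Xin and W.-Q. Xu, Stiff well-posedness and asymptotic convergence for a class of linear relaxation systems in a quarter plane, \emph{J. Differential Equations} 167 (2000), 388--437.
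\bibitem{Yong} W.-A. Yong, Boundary conditions for hyperbolic systems with stiff source terms, \emph{Indiana Univ. Math. J.} 48 (1999), 115--137.
\bibitem{Zhu} Yuzhe Zhu, A note on asymptotics of linear dissipative kinetic equations in bounded domains, arXiv:2309.15758.
\end{thebibliography}

\end{document}
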